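\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Assump}[theorem]{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title{Synaptic disorder alone can approximate any flow in the mean-field equations of multi-population neural networks}
\author{Claude}
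\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study the long-time behavior of the mean-field equations of Faugeras, Touboul and Cessac in their most symmetric instance: identical noisy neurons, an odd sigmoid such as $\tanh$, no deterministic input, and independent synaptic weights of mean zero. The only structure left is the matrix $\Sigma$ of synaptic variances between populations, and the corresponding neural mass model is $\dot\mu=-\mu$. If the spectral radius of $\Sigma$ is at most one, all solutions converge to a single stationary process. We prove that arbitrarily complicated dynamics occur just above this threshold. Given a continuous vector field pointing into a $d$-dimensional cube, and an accuracy, there is a number of populations with the following property. For every sufficiently small positive noise and a suitable $\Sigma$, whose spectral radius exceeds one by as little as desired, the variances of $d$ populations follow approximate orbits of the field, in rescaled time, at all times after a transient. Finitely many prescribed nondegenerate equilibria and cycles yield exactly stationary and exactly periodic solutions. The equations can therefore have arbitrarily many stationary solutions, and their variances can oscillate forever or be chaotic.

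\medskip
\noindent{\bf Keywords:} dynamic mean-field theory, random connectivities, multi-population networks, stationary solutions, macroscopic chaos, realization of vector fields.

\section{Introduction}

When synaptic weights fluctuate on the scale $N^{-1/2}$, a network of $N$ neurons is not described in the limit by a closed equation for the mean potentials. Each population is represented by a Gaussian process, whose covariance solves a nonlinear equation in two time variables. Sompolinsky, Crisanti and Sommers \cite{scs} used this equation to predict a transition to chaos in one population. Rigorous derivations on bounded time intervals go back to \cite{bag,ms}; see \cite{ct} for several populations and \cite{touboul} for a recent review.

Faugeras, Touboul and Cessac \cite{ftc} proved that the multi-population equations are well posed in finite time, and that they have a unique stationary solution under a contraction condition. They left two questions open. Outside the contraction regime, is there a stationary solution that describes the network, and what selects it? And does synaptic variability produce dynamical regimes that neural mass models, which retain only the mean weights, cannot see?

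The effect of variability is best isolated by setting the mean weights to zero. The neural mass model then has no interaction at all. For such networks, without noise, Aljadeff, Stern and Sharpee \cite{ass} located the onset of microscopic chaos at the point where the spectral radius $\rho(\Sigma)$ of the variance matrix crosses one. Their analysis of the chaotic phase, like that of Kadmon and Sompolinsky \cite{ks}, takes the statistics to be stationary: neurons fluctuate, but population variances do not move. This is a natural expectation, because $\Sigma$ has nonnegative entries and each population can only add variance to the input of another. Macroscopic oscillations \cite{ftc,ht} and macroscopic chaos \cite{kusmierz} have been found in disordered networks, but in these works they are carried by nonzero mean couplings between populations.

We show that the expectation is correct for $\rho(\Sigma)\le1$, and that it fails completely in the class $\rho(\Sigma)<1+\eps$, for every $\eps>0$. With enough populations and a small enough positive noise, the choice of $\Sigma$ alone makes the variances obey any prescribed differential equation pointing into a cube, up to an error that stays small on an infinite time interval. We know of no earlier proof, for this centered model with noise, that the stationary solution can be non-unique or that a solution can fail to become stationary. The results concern the limit equations, so $N\to\infty$ is taken before $t\to\infty$. The matrices we construct are large and finely tuned.

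Realization theorems of this kind are known for competing species \cite{smale} and for deterministic Hopfield networks \cite{fn,vakulenko}. Those for networks rely on weights of both signs and on a finite-dimensional state. Neither is available here, and we use separated correlation times in their place. Fast fluctuations lower the gain with which a sigmoid transmits slow ones, an effect familiar from \cite{mss,car}, and this provides a division. The main difficulty is to close the loop: the amplitude of a slow signal must be handed to a fast signal while the slow signal itself is erased. We do this with the sensitivity of a long chain of random layers, whose correlation map was studied in \cite{poole}.

The paper proceeds as follows. Section \ref{sec:eq} gives the equations and the two theorems, and section \ref{sec:unique} treats the case $\rho(\Sigma)\le 1$. Section \ref{sec:calculus} develops an idealized calculus of time scales, which section \ref{sec:network} implements in the mean-field equations. Section \ref{sec:exact} constructs exact stationary and periodic solutions, and section \ref{sec:examples} gives three examples. Two technical lemmas are proved in the appendices.

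\section{Mean-field equations for centered multi-population networks}\label{sec:eq}

\subsection{The model}

We consider $P$ populations of sizes $N_1,\dots,N_P$, and membrane potentials
\[
dV_i=\Big(-V_i+\sum_jJ_{ij}S(V_j)\Big)dt+f\,dW_i .
\]
The $W_i$ are independent Brownian motions and $f>0$. The weights are independent centered Gaussian variables. The variance of $J_{ij}$ is $\Sigma_{\alpha\beta}/N_\beta$ when $i$ is in population $\alpha$ and $j$ is in population $\beta$. This is the Simple Model of \cite{ftc} with $\tau_\alpha=1$, $\bar J_{\alpha\beta}=0$, $I_\alpha=0$ and $\sigma^2_{\alpha\beta}=\Sigma_{\alpha\beta}$. Throughout the paper the sigmoid is fixed and satisfies the following assumption, as $\tanh$ does.

\begin{Assump}\label{as:S}
$S$ is odd and $C^2$, $S''$ is bounded, $S(+\infty)=1$, $S'(0)=1$, and $0<S'(x)<1$ for $x\neq0$.
\end{Assump}

\subsection{The mean-field equations}

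The mean-field equations of \cite{ftc} read
\[
dV_\alpha=(-V_\alpha+U_\alpha)\,dt+f\,dW_\alpha,\qquad
\E[U_\alpha(t)U_\alpha(s)]=\sum_\beta\Sigma_{\alpha\beta}\,\E[S(V_\beta(t))S(V_\beta(s))].
\]
The $U_\alpha$ are centered Gaussian processes, independent of each other, of the noise and of the initial condition. We take independent centered Gaussian initial values with variances $q_\alpha>0$. The means then vanish, and the unknowns are the covariances $C_\alpha(t,s)=\E[V_\alpha(t)V_\alpha(s)]$.

A \emph{kernel} is a bounded continuous covariance function on $\R^2$ or on $[0,\infty)^2$. In the second case we extend it by zero. We write $\|\cdot\|$ for the supremum norm. Let $F(q,q',c)=\E[S(x)S(y)]$, where $(x,y)$ is a centered Gaussian pair with variances $q,q'$ and covariance $c$. Define
\[
\cS C(t,s)=F\big(C(t,t),C(s,s),C(t,s)\big),\qquad
\cK R(t,s)=\int_0^\infty\!\!\int_0^\infty e^{-a-b}R(t-a,s-b)\,da\,db .
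\]
The mean-field equations become
\begin{equation}\label{eq:mf}
C_\alpha=C^0_\alpha+\sum_\beta\Sigma_{\alpha\beta}\,\cK\cS C_\beta .
\end{equation}
In the \emph{initial value problem}, $C^0_\alpha=\frac{f^2}2e^{-|t-s|}+(q_\alpha-\frac{f^2}2)e^{-t-s}$ on $[0,\infty)^2$. In the \emph{long-term problem} of \cite[section 4]{ftc}, $C^0_\alpha=\frac{f^2}2e^{-|t-s|}$ on $\R^2$. A long-term solution is \emph{stationary} if it depends only on $t-s$.

The initial value problem has a unique solution \cite[section 3]{ftc}. Under assumption \ref{as:S} this also follows from Picard iteration and Gronwall's lemma, since $F$ is Lipschitz by the Gaussian interpolation formula. That argument gives continuous dependence on $q$, and it allows an extra term $\cK E_\alpha$ with $E_\alpha$ a given kernel.

We often use the following \emph{compactness property}. We have $\|\cS C\|\le1$, and $\cK R$ is $2\|R\|$-Lipschitz in each variable, so solutions are bounded and Lipschitz. If $t_n\to\infty$, the translates $C(t_n+\cdot,t_n+\cdot)$ therefore have a locally uniformly convergent subsequence. By dominated convergence its limit is a long-term solution.

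\subsection{Main results}

\begin{theorem}\label{th:below}
If $f>0$ and $\rho(\Sigma)\le1$, there is exactly one long-term solution. It is stationary, and the translates of every solution of the initial value problem converge to it locally uniformly.
\end{theorem}

Let $Q=[1,2]^d$, with the maximum norm $|\cdot|$. A continuous vector field $X$ on $Q$ \emph{points inward} if, for each $i$, $X_i>0$ on the face $\{v_i=1\}$ and $X_i<0$ on the face $\{v_i=2\}$. Any continuous vector field, restricted to a compact set, takes this form after an affine change of coordinates and an extension.

\begin{definition}
An \emph{$\eps$-orbit} of $X$ is a $C^1$ curve $y$ in $Q$ with $|\dot y-X(y)|\le\eps$. A function $v$ \emph{follows} $y$ on an interval if $|v-y|\le\eps$ there. An equilibrium or a periodic orbit is \emph{nondegenerate} if $X$ is $C^1$ near it and, respectively, $DX$ is invertible there or $1$ is an algebraically simple Floquet multiplier.
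\end{definition}

\begin{theorem}\label{th:main}
Let $X$ be a continuous vector field on $Q$ that points inward, and let $\eps>0$. Fix a finite, possibly empty, list of nondegenerate equilibria and periodic orbits of $X$. There is an integer $P\ge d$ such that, for every sufficiently small $f>0$, one can find a nonnegative $P\times P$ matrix $\Sigma$ with $\rho(\Sigma)<1+\eps$, and times $t_*,T>0$, for which the vector of variances
\[
v(\theta)=\big(C_i(t,t)\big)_{i=1,\dots,d},\qquad t=t_*+T\theta,
\]
has the following properties.
\begin{enumerate}
\item[(i)] There are a box $\cI\subset(0,\infty)^P$ with nonempty interior and a linear map $x$ from $\cI$ onto $Q$ such that, for initial variances $q\in\cI$, $v$ follows on $[0,\infty)$ an $\eps$-orbit starting at $x(q)$. This $\eps$-orbit depends continuously on $q$, uniformly on bounded intervals.
\item[(ii)] For every long-term solution, $v$ follows an $\eps$-orbit on $\R$. For arbitrary initial variances, $v$ follows an $\eps$-orbit on some half-line $[\theta_0,\infty)$.
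\item[(iii)] For each equilibrium $\gamma$ in the list there is a stationary solution with $|v-\gamma|\le\eps$. For each periodic orbit $\gamma$ in the list, of period $p_0$, there are a number $p>0$ with $|p-p_0|\le\eps$ and a long-term solution such that
\[
C_\alpha(t+pT,s+pT)=C_\alpha(t,s),\qquad |v(p\vartheta)-\gamma(p_0\vartheta)|\le\eps
\]
for all $\alpha,t,s,\vartheta$.
\end{enumerate}
\end{theorem}

Part (i) says that the emulated system can be started at any point. Part (ii) says that these $d$ variances have no other long-time behavior.

\section{Uniqueness of the stationary solution up to the threshold}\label{sec:unique}

We prove a version with external inputs, which is used again in section \ref{sec:exact}.

\begin{proposition}\label{prop:unique}
Let $f>0$ and $\rho(\Sigma)\le1$, and let the $E_\alpha$ be kernels on $\R^2$. The long-term problem with $\cK E_\alpha$ added to the right-hand side of \eqref{eq:mf} has exactly one solution.
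\end{proposition}

\begin{proof}
For existence, solve from the initial time $-n$, let $n\to\infty$ and use compactness.

The variances of all solutions lie in a fixed interval $[f^2/2,\bar q]$. There is $k<1$ such that
\begin{equation}\label{eq:strict}
\E(S(x)-S(y))^2\le k\,\E(x-y)^2
\end{equation}
for all centered Gaussian pairs with variances in this interval. To see this, write $y=x+rZ$ with $Z$ standard and $0\le r\le2\sqrt{\bar q}$. The ratio of the two expectations is $\E[Z^2(\int_0^1S'(x+urZ)\,du)^2]$. This is a continuous function of $r$ and of the covariance matrix of $(x,Z)$, which range over a compact set. It is everywhere less than $1$, because $x\ne0$ almost surely.

Choose $\varrho>1$ with $k\varrho<1$. The positive vector $m=\sum_{n\ge0}\varrho^{-n}\Sigma^n(1,\dots,1)^T$ satisfies $\Sigma m\le\varrho m$. Let $C$ and $C'$ be two solutions. Call $M$ admissible if, for each $\beta$, there are jointly Gaussian centered processes $V_\beta,V'_\beta$ with covariances $C_\beta,C'_\beta$ and $\sup_t\E(V_\beta(t)-V'_\beta(t))^2\le Mm_\beta$. Every large $M$ is admissible.

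Given such pairs, let $(U_\alpha,U'_\alpha)$ be a centered Gaussian pair of processes whose second moments are those of $(S(V_\beta),S(V'_\beta))$, summed over $\beta$ with weights $\Sigma_{\alpha\beta}$. Let $Z_\alpha$ be an independent centered Gaussian process with covariance $C^0_\alpha+\cK E_\alpha$. The processes
\[
Z_\alpha(t)+\int_0^\infty e^{-a}U_\alpha(t-a)\,da,\qquad Z_\alpha(t)+\int_0^\infty e^{-a}U'_\alpha(t-a)\,da
\]
have covariances $C_\alpha$ and $C'_\alpha$. By \eqref{eq:strict} and Jensen's inequality, their mean square distance is at most $kM(\Sigma m)_\alpha\le k\varrho Mm_\alpha$. Thus $k\varrho M$ is admissible. Iterating, we get $C=C'$.
\end{proof}

Theorem \ref{th:below} follows by taking $E_\alpha=0$. The unique long-term solution equals its translates, so it is stationary, and the compactness property gives the convergence.

\section{A calculus of separated time scales}\label{sec:calculus}

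Imagine a covariance that decreases with the lag through widely separated plateaus, as in Sompolinsky's description of spin glasses \cite{s81}. It is summarized by its values $c_0,\dots,c_4$ at five increasing scales of the lag, where $c_0$ is the variance. This section studies operations on such vectors. Their relation to \eqref{eq:mf} is proved in section \ref{sec:network}.

\subsection{Profiles and circuits}

A \emph{profile} is an element of the convex cone
\[
\Pi=\{c\in\R^5:\ c_0\ge c_1\ge c_2\ge c_3\ge|c_4|\}.
\]
For $0\le k\le4$, the \emph{source} $\one_k$ is the profile whose coordinate $j$ is $1$ for $j\le k$ and $0$ for $j>k$. The \emph{gate} $\sN$ and the \emph{filters} $\sL_k$, $k=1,2,3$, are
\[
(\sN c)_j=F(c_0,c_0,c_j),\qquad(\sL_kc)_j=c_{\max(j,k)} .
\]
They map $\Pi$ into itself. For $\sN$ this follows from Mehler's formula, by which $F(q,q,\cdot)$ is a series of odd powers with nonnegative coefficients.

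Let $\cD=\{(\nu,u)\in\R^{d+1}\times\R^{d+1}:\ |u_i|\le\nu_i\le1\text{ for }0\le i\le d\}$. The \emph{inputs} are the profiles $\iota_i=(\nu_i,\nu_i,\nu_i,\nu_i,u_i)$. They represent slow signals of variance $\nu_i$, about whose longest scale nothing is assumed.

\begin{definition}
A \emph{circuit} is a finite ordered list of nodes, together with a \emph{result}. The first nodes are $\iota_0,\dots,\iota_d$. Each later node is a source, or a gate or filter applied to a nonnegative linear combination of earlier nodes. The result is a nonnegative linear combination of the nodes, and so is a continuous map $\Phi:\cD\to\Pi$. We denote by $\cR$ the uniform closure of the set of all results.
\end{definition}

The class $\cR$ is stable under nonnegative combinations, $\sN$ and $\sL_k$, since these operations are uniformly continuous on bounded sets. For $c_0>0$ put
\[
(\sA c)_j=\frac2\pi\arcsin\frac{c_j}{c_0}.
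\]
This is the covariance of the signs of two centered Gaussian variables with correlation $c_j/c_0$. Since $S(gx)\to\operatorname{sign}x$, we have $\sN(gc)\to\sA c$ as $g\to\infty$, uniformly when $c_0$ is bounded away from zero. Hence $\sA\Phi\in\cR$ whenever $\Phi\in\cR$ and $\Phi_0>0$.

\subsection{Circuits compute all nonnegative functions}

The first lemma says that a fast signal divides a slower one.

\begin{lemma}\label{lem:div}
Let $k\le2$ and $k<l\le4$, and let $a\ge0$ and $b>0$ be continuous functions on $\cD$. If $a\one_l$ and $b\one_k$ belong to $\cR$, so does $(a/b)\one_l$.
\end{lemma}

\begin{proof}
For $\eta>0$, the class $\cR$ contains
\[
\frac\pi{2\eta}\,\sL_{k+1}\sA(b\one_k+\eta a\one_l)=\frac1\eta\arcsin\Big(\frac{\eta a}{b+\eta a}\Big)\one_l .
\]
Let $\eta\to0$.
\end{proof}

The second lemma goes from slow to fast, and it is the heart of the construction. We mix the input with a carrier $\one_1$ and a very weak probe $\one_0$. A long chain of gates amplifies the decorrelation caused by the probe, whose size depends on $\nu_i$. The same chain destroys all correlation at the longer scales.

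\begin{lemma}\label{lem:trans}
There is a continuous, strictly increasing function $\Theta:[0,1]\to(0,\infty)$ such that $\Theta(\nu_i)\one_1\in\cR$ for every $i$.
\end{lemma}

\begin{proof}
Let $\varphi(r)=F(1,1,r)/F(1,1,1)=\sum_{n\text{ odd}}p_nr^n$. The $p_n$ are nonnegative and sum to $1$, and $p_1<1$ because $S$ is not linear. The function $\varphi$ is $C^2$ on $[-1,1]$ because $S'$ and $S''$ are bounded. Consequently $\chi=\varphi'(1)$ is finite and larger than $1$, and the iterates $\varphi^n$ tend to $0$ uniformly on $[-\frac13,\frac13]$. On profiles with $c_0=1$, the operation $\sN/F(1,1,1)$ applies $\varphi$ to each coordinate and keeps $c_0=1$.

Set $\phi(x)=1-\varphi(1-x)$ and $\Psi_n(x)=\phi^n(\chi^{-n}x)$ for $x\in[0,1]$. We have $0\le\phi'\le\chi$, and $\phi'(x)\ge\chi(1-Kx)$ for some constant $K$. Since $\phi^l(\chi^{-n}x)\le\chi^{l-n}x$,
\[
1\ \ge\ \Psi_n'(x)=\prod_{l=0}^{n-1}\frac{\phi'(\phi^l(\chi^{-n}x))}{\chi}\ \ge\ 1-\frac{Kx}{\chi-1}.
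\]
Fix $\zeta\in(0,\frac12)$ so that the last expression is at least $\frac12$ on $[0,2\zeta]$. Along a subsequence, $\Psi_n$ converges uniformly on this interval to a strictly increasing function $\Psi$ with $\Psi(x)\le x$.

Define $\eta_n$ by $\frac2\pi\sqrt{2\eta_n}=\zeta\chi^{-n}$, and let $c=\sA(\iota_i+\one_1+\eta_n\one_0)$. Then $c_0=1$, and $|c_j|\le\frac2\pi\arcsin\frac12=\frac13$ for $j\ge2$. Moreover
\[
\chi^n(1-c_1)=\chi^n\,\frac2\pi\arccos\frac{1+\nu_i}{1+\nu_i+\eta_n}\longrightarrow\frac{\zeta}{\sqrt{1+\nu_i}}
\]
uniformly on $\cD$. Apply the normalized gate $n$ times to $c$, and then apply $\sL_1$. The coordinates $j\ge2$ tend uniformly to $0$. The coordinates $0$ and $1$ both equal $1-\Psi_n(\chi^n(1-c_1))$. This proves the lemma, with $\Theta(\nu)=1-\Psi(\zeta/\sqrt{1+\nu})$.
\end{proof}

\begin{proposition}\label{prop:dense}
For every continuous $g:[0,1]^{d+1}\to[0,\infty)$, the map $(\nu,u)\mapsto g(\nu)\one_4$ belongs to $\cR$.
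\end{proposition}

\begin{proof}
Write $\Theta_i=\Theta(\nu_i)$. By the two lemmas, $\cR$ contains $(1+\Theta_i)\one_1$ and $\Theta_i^{-1}\one_2$. Dividing $\one_4$ repeatedly by these, we find that $\cR$ contains
\[
\prod_{i=0}^d\frac{\Theta_i^{m_i}}{(1+\Theta_i)^n}\,\one_4=\prod_{i=0}^d\omega_i^{m_i}(1-\omega_i)^{n-m_i}\,\one_4,\qquad\omega_i=\frac{\Theta_i}{1+\Theta_i},
\]
for all integers $0\le m_i\le n$. The map $\nu\mapsto\omega$ is a homeomorphism onto a box in $(0,1)^{d+1}$. Regard $g$ as a function of $\omega$, and extend it to a nonnegative continuous function on $[0,1]^{d+1}$. Its Bernstein polynomials converge to it uniformly, and they are nonnegative combinations of the products above.
\end{proof}

\section{Realization of a vector field by the mean-field equations}\label{sec:network}

\subsection{Construction of the network}

We may assume $|X|\le1$. Indeed, if $|X|\le L$ with $L\ge1$, we treat $X/L$ with accuracy $\eps/L$ and multiply $T$ by $L$ at the end. Reducing $\eps$, we may also assume that $|X_i|\ge2\eps$ on the faces $\{v_i=1\}$ and $\{v_i=2\}$.

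Let $\pr$ be the coordinatewise projection onto $Q$, and put
\[
Y(v)=\pr(v)+X(\pr(v))\in[0,3]^d .
\]
Choose $\delta\in(0,\frac12)$ such that $15\delta\le\eps$, and such that $|Y(v)-Y(v')|\le\eps$ whenever $|v-v'|\le15\delta$. Section \ref{sec:exact} adds one more smallness condition on $\delta$, which depends only on $X$, $\eps$ and the listed orbits.

Let $\psi:[0,\infty]\to[0,1]$ be continuous, equal to $1$ on $[0,e^{2\delta}]$ and to $0$ on $[e^{3\delta},\infty]$. Define
\[
h(z,v)=\psi(z)Y(v),\qquad(z,v)\in[0,\infty]^{d+1}.
\]
The variable $z$ is a timer, which keeps the feedback off during the initial transient.

The function $q\mapsto F(q,q,q)$ is a homeomorphism of $[0,\infty]$ onto $[0,1]$. Applying it to each coordinate turns $h_i$ into a nonnegative continuous function $g_i$ on $[0,1]^{d+1}$. By proposition \ref{prop:dense} we can fix circuits with results $\Phi^1,\dots,\Phi^d$ such that
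\begin{equation}\label{eq:approx}
|\Phi^i_4(\nu,u)-g_i(\nu)|\le\delta\quad\text{on }\cD .
\end{equation}

The network has $d+1$ \emph{integrators} and $d+1$ \emph{readouts}, both labeled $0,\dots,d$, and one population for each non-input node of the circuits. The readouts $1,\dots,d$ are the populations that appear in theorem \ref{th:main}. We define weights $w_{\alpha\beta}\ge0$ as follows.
\begin{itemize}
\item A circuit node receives the linear combination that defines it, with readout $i$ in the role of $\iota_i$. Sources receive nothing.
\item Integrator $i\ge1$ receives the linear combination that defines $\Phi^i$. Integrator $0$ receives nothing.
\item Readout $i$ receives integrator $i$ with weight $1$.
\end{itemize}
This fixes $P$ and $w$. The remaining parameters depend on a large number $\lambda$:
\begin{equation}\label{eq:Sigma}
f=e^{-\lambda^3},\quad T=\lambda^8,\quad t_*=\lambda^{10},\qquad
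\Sigma_{\alpha\beta}=(1-\kappa_\alpha)\delta_{\alpha\beta}+\kappa_\alpha\frac{a_\alpha}{a_\beta}w_{\alpha\beta},
\end{equation}
where the leaks $\kappa_\alpha$ and the amplitudes $a_\alpha$ are given in table \ref{tab}. Small $f$ corresponds to large $\lambda$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Population & Leak $\kappa_\alpha$ & Amplitude $a_\alpha$\\
\hline
gate or readout & $1$ & $1$\\
filter $\sL_k$ & $\lambda^{-2k}$ & $f$\\
source $\one_k$ & $\lambda^{-2k-1}$ & $f^2/(2\sqrt{\kappa_\alpha})$\\
integrator & $\lambda^{-8}=1/T$ & $f$\\
\hline
\end{tabular}
\caption{The parameters entering \eqref{eq:Sigma}. They affect only the matrix $\Sigma$.}\label{tab}
\end{table}

Call $O_\alpha=\cS C_\alpha/a_\alpha$ the \emph{output} of population $\alpha$, and $R_\alpha=\sum_\beta w_{\alpha\beta}O_\beta$ its \emph{drive}. Equation \eqref{eq:mf} becomes
\begin{equation}\label{eq:norm}
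C_\alpha/a_\alpha=C^0_\alpha/a_\alpha+\cK\big[(1-\kappa_\alpha)O_\alpha+\kappa_\alpha R_\alpha\big].
\end{equation}
We write $C_i$ for the covariance of readout $i$, and $R^i$ for the drive of integrator $i$. Thus $R^0=0$.

\paragraph{The spectral radius.} The matrix $\Sigma$ is conjugate to $\tilde\Sigma_{\alpha\beta}=(1-\kappa_\alpha)\delta_{\alpha\beta}+\kappa_\alpha w_{\alpha\beta}$. Put $m_\alpha=1$ for the integrators. Then define $m_\alpha=1+\sum_\beta w_{\alpha\beta}m_\beta$, first for the readouts and next along the circuits. This positive vector does not depend on $\lambda$. We have $(\tilde\Sigma m)_\alpha\le m_\alpha$, except at the integrators, where $(\tilde\Sigma m)_\alpha=1+O(1/T)$. Hence $\rho(\Sigma)\le1+O(\lambda^{-8})$.

\subsection{Nearly critical populations}

All neurons have time constant $1$. The long time scales come from the self-couplings $1-\kappa_\alpha$. For $0<\kappa\le1$ let
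\[
\cG_\kappa=\sum_{n\ge0}\kappa(1-\kappa)^n\cK^{n+1},\qquad
\Gamma_\kappa(t,s)=e^{-t-s}I_0\big(2\sqrt{(1-\kappa)ts}\big)\quad(t,s\ge0),
\]
where $I_0$ is the modified Bessel function. This kernel is well known from linear random networks; see for instance \cite{fst}. On the quadrant, $\cK^n[e^{-t-s}]=e^{-t-s}(ts)^n/n!^2$. It follows that $\Gamma_\kappa=\sum_{n\ge0}(1-\kappa)^n\cK^n[e^{-t-s}]$ and
\begin{equation}\label{eq:delay}
\cG_\kappa R(t,s)=\E\,R(t-A,s-B),
\end{equation}
where $(A,B)$ has the probability density $\kappa\Gamma_\kappa$. The delay $A$ is a geometric sum of unit exponential variables, so it is exponential with rate $\kappa$.

Put $\Gamma_*=\Gamma_{1/T}(t_*,t_*)$. For $M\ge1$ put
\[
\Omega_M=\{(t,s):\ t\ge t_*-MT,\ |t-s|\le M\lambda^4\}.
\]
The next two lemmas are proved in appendices \ref{app:bessel} and \ref{app:linear}.

\begin{lemma}\label{lem:bessel}
(a) As $\kappa\to0$, the density $\varpi_\kappa$ of $(\kappa A,\sqrt\kappa(A-B))$ converges in $L^1(\R^2)$ to the probability density $\varpi(u,\xi)=(4\pi u)^{-1/2}e^{-u-\xi^2/4u}$, $u>0$.

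(b) As $\lambda\to\infty$, $\Gamma_{1/T}(t,s)/\Gamma_*=e^{-(t-t_*)/T}+o(1)$ uniformly on each $\Omega_M$. Moreover $\Gamma_*\ge e^{-2\lambda^2}$ for large $\lambda$.
\end{lemma}

We can now define the box $\cI$. Integrator $i$ has initial variance $fx_i/\Gamma_*$, with $x_0\in[1,e^\delta]$ and $x=(x_1,\dots,x_d)\in Q$. Every other population has initial variance in $[f^2/2,f^2]$. Until further notice, a solution means either a solution with $q\in\cI$, or a long-term solution, for which we set $x_0=\dots=x_d=0$. All terms $o(1)$ refer to $\lambda\to\infty$ and are uniform over these solutions.

\begin{lemma}\label{lem:linear}
Consider populations that satisfy \eqref{eq:norm}. Assume that the drive of the filter in (a), or of the integrator in (c), is bounded independently of $\lambda$.
\begin{enumerate}
\item[(a)] For a filter, $\|O_\alpha-\cG_{\kappa_\alpha}R_\alpha\|=o(1)$.
\item[(b)] For the source $\one_k$, $\|O_\alpha\|\le2+o(1)$, and $O_\alpha(t,s)=\exp(-|t-s|/\lambda^{k+1/2})+o(1)$ uniformly on each $\Omega_M$.
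\item[(c)] For readout $i$, uniformly on each $\Omega_M$,
\[
C_i(t,s)=x_ie^{-(t-t_*)/T}+\cG_{1/T}R^i(t,s)+o(1).
\]
\end{enumerate}
In the long-term problem, (b) and (c) hold uniformly on $\R^2$.
\end{lemma}

\subsection{The network executes the circuits}

With section \ref{sec:exact} in mind, we allow the circuits to receive $\cS\hat C_i$ in place of the readout outputs $\cS C_i$, where the $\hat C_i$ are given kernels. In the actual network $\hat C_i=C_i$.

Circuit inputs and gate outputs are bounded by $1$. By lemma \ref{lem:linear}(a,b) and induction along the circuits, all outputs in the circuits are bounded independently of $\lambda$ and of the $\hat C_i$. In particular $\|R^i\|\le H$ for a fixed constant $H$, and lemma \ref{lem:linear}(c) applies.

\begin{definition}
A family of kernels, with any number of members for each $\lambda$, is \emph{slow} if the following holds for every $M$. The family is uniformly bounded on $\Omega_M$ for large $\lambda$. Furthermore, $C(t,s)-C(t',s')\to0$ along every sequence of members with $\lambda\to\infty$ and of points of $\Omega_M$ with
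\begin{equation}\label{eq:close}
t-t'=o(T),\qquad(t-s)-(t'-s')=o(\lambda^4).
\end{equation}
\end{definition}

If $C$ is slow, so is $\cS C$, by continuity of $F$. \emph{The readouts are always slow.} Indeed, in the coordinates $(t/T,(t-s)/\lambda^4)$ the operator $\cG_{1/T}$ is convolution with $\varpi_{1/T}$. A displacement $\eta\in\R^2$ therefore changes $\cG_{1/T}R^i$ by at most
\begin{equation}\label{eq:modulus}
H\big(2\|\varpi_{1/T}-\varpi\|_{L^1}+\|\varpi(\cdot+\eta)-\varpi\|_{L^1}\big).
\end{equation}
This tends to $0$ under \eqref{eq:close}, and lemma \ref{lem:linear}(c) gives the claim.

\begin{proposition}\label{prop:execute}
Suppose that $\hat C_0,\dots,\hat C_d$ range over slow families, and let $D(t)=(\hat C_i(t,t))_{i=0,\dots,d}$. For all large $\lambda$, all $t\ge t_*$ and $i=1,\dots,d$,
\begin{equation}\label{eq:key}
\Big|C_i(t,t)-x_ie^{-(t-t_*)/T}-\int_0^\infty e^{-u}h_i\big(D(t-Tu)\big)\,du\Big|\le2\delta .
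\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1.} We first show that, for each $M$,
\begin{equation}\label{eq:point}
|R^i(t,s)-h_i(D(t))|\le\delta+o(1)\quad\text{uniformly for }(t,s)\in\Omega_M,\ |t-s|\ge\lambda^4/M .
\end{equation}
It suffices to consider a sequence $\lambda_n\to\infty$, with a solution and such a point $(t_n,s_n)$ for each $n$, and to prove the bound along a subsequence. We may thus assume that
\[
(t_n-s_n)/\lambda_n^4\to\xi\neq0,\qquad\cS\hat C_l(t_n,t_n)\to\nu_l,\qquad\cS\hat C_l(t_n,s_n)\to u_l\qquad(0\le l\le d).
\]
Consider sequences of points $(t'_n,s'_n)$ with $t'_n-t_n=o(T)$. We say that such a sequence is
\begin{itemize}
\item of class $0$ if $t'_n-s'_n$ is bounded;
\item of class $j\in\{1,2,3\}$ if $(t'_n-s'_n)/\lambda_n^j$ has a finite nonzero limit;
\item of class $4$ if $(t'_n-s'_n)/\lambda_n^4\to\xi$.
\end{itemize}
All these sequences eventually lie in $\Omega_{M+1}$. A uniformly bounded sequence of kernels \emph{has profile} $c$ if, for each $j$, it converges to $c_j$ along every sequence of class $j$. We claim that the output of each node has the profile that the circuit assigns to this node at $(\nu,u)$. The property is preserved by linear combinations, and we check the four kinds of node in turn.

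\emph{Inputs.} By slowness, $\cS\hat C_l$ has profile $\iota_l$. The Cauchy--Schwarz inequality gives $|u_l|\le\nu_l$, so $(\nu,u)\in\cD$.

\emph{Sources.} The source $\one_k$ has profile $\one_k$, by lemma \ref{lem:linear}(b).

\emph{Gates.} Suppose the drive has profile $c$. Fixed shifts of $t'_n$ and $s'_n$ preserve each class. By dominated convergence, $C_\alpha=\cK R_\alpha+o(1)$ also has profile $c$. If $(t'_n,s'_n)$ belongs to any class, then $(t'_n,t'_n)$ and $(s'_n,s'_n)$ are of class $0$. Hence $\cS C_\alpha$ has profile $\sN c$.

\emph{Filters.} Suppose the drive of a filter $\sL_k$ has profile $c$. We use lemma \ref{lem:linear}(a) and \eqref{eq:delay} with $\kappa=\lambda_n^{-2k}$. By lemma \ref{lem:bessel}(a) and Skorokhod's theorem, we may assume that $A_n/\lambda_n^{2k}$ and $(A_n-B_n)/\lambda_n^k$ converge almost surely, the latter to a variable without atoms. Since $k\le3$, we have $A_n=o(T)$ almost surely. If $(t'_n,s'_n)$ is of class $j$, then $(t'_n-A_n,s'_n-B_n)$ is therefore almost surely of class $\max(j,k)$. By dominated convergence, the output has profile $\sL_kc$.

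The claim follows by induction. The sequence $(t_n,s_n)$ is of class $4$, so $R^i(t_n,s_n)\to\Phi^i_4(\nu,u)$. Also $h_i(D(t_n))\to g_i(\nu)$. Now \eqref{eq:approx} gives \eqref{eq:point}.

\emph{Step 2.} Let $t\ge t_*$, and write $\cG_{1/T}R^i(t,t)=\E\,R^i(t-A,t-B)$. Estimate \eqref{eq:point} applies to the point $(t-A,t-B)$ on the event
\[
A\le MT,\qquad1/M\le|A-B|/\lambda^4\le M .
\]
By lemma \ref{lem:bessel}(a), the probability of this event tends to $1$ as $\lambda\to\infty$ and then $M\to\infty$. Off the event, $R^i$ and $h_i$ are bounded by $H$ and $3$. Thus
\[
|\cG_{1/T}R^i(t,t)-\E\,h_i(D(t-A))|\le\delta+o(1),
\]
uniformly in $t\ge t_*$. Since $A/T$ is a unit exponential variable, lemma \ref{lem:linear}(c) gives \eqref{eq:key}.
\end{proof}

No Gronwall argument enters this proof. That is why the error in \eqref{eq:key} does not grow with time, even when $X$ is chaotic.

\subsection{Proof of parts (i) and (ii) of theorem \ref{th:main}}

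The readouts are slow, so proposition \ref{prop:execute} applies with $\hat C_i=C_i$. Let $z(\theta)=C_0(t,t)$ for $t=t_*+T\theta$. Then \eqref{eq:key} reads
\begin{equation}\label{eq:closed}
\Big|v(\theta)-xe^{-\theta}-\int_{-\infty}^\theta e^{\theta'-\theta}\,\psi(z(\theta'))\,Y(v(\theta'))\,d\theta'\Big|\le2\delta,\qquad\theta\ge0 .
\end{equation}

We use the following observation. Suppose that $\dot y=Y(v)-y$ and $|v-y|\le15\delta$ on an interval. Then $|\dot y-(Y(y)-y)|\le\eps$. If $y_i\ge2$, then $Y_i(y)-y_i\le X_i(\pr(y))\le-2\eps$, so $\dot y_i\le-\eps$. Similarly $\dot y_i\ge\eps$ if $y_i\le1$. Hence $y$ cannot leave $Q$. If $y$ is defined and bounded on all of $\R$, it lies in the interior of $Q$. Since $Y(y)-y=X(y)$ on $Q$, the curve $y$ is an $\eps$-orbit as soon as it is in $Q$.

\paragraph{Part (i).} Let $q\in\cI$, and fix $M$ with $3e^{-M}\le\delta$. By lemma \ref{lem:linear}(c), $z(\theta)=x_0e^{-\theta}+o(1)$ uniformly for $\theta\ge-M$. For large $\lambda$ we therefore have $\psi(z)=1$ on $[0,\infty)$ and $\psi(z)=0$ on $[-M,-4\delta]$. The times $\theta'<0$ contribute at most $12\delta+3e^{-M}\le13\delta$ to the integral in \eqref{eq:closed}. So $v$ is within $15\delta$ of
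\[
y(\theta)=xe^{-\theta}+\int_0^\theta e^{\theta'-\theta}Y(v(\theta'))\,d\theta' .
\]
By the observation, $y$ is an $\eps$-orbit starting at $x$. It depends continuously on $q$ because $v$ does.

\paragraph{Part (ii).} For a long-term solution, $x=0$ and $z=o(1)$ on $\R$, so $\psi(z)=1$. Translates of long-term solutions are long-term solutions, so \eqref{eq:closed} holds for every real $\theta$. Thus $v$ is within $2\delta$ of the bounded function
\[
y(\theta)=\int_{-\infty}^\theta e^{\theta'-\theta}Y(v(\theta'))\,d\theta',
\]
which is an $\eps$-orbit in the interior of $Q$.

Finally, fix $\lambda$, take arbitrary initial variances, and define $y$ by the same formula. By the compactness property, every limit point of $(v(\theta),y(\theta))$ as $\theta\to\infty$ is a value of the corresponding pair for a long-term solution. For large $\theta$ we therefore have $|v-y|\le3\delta$ and $y\in Q$, and the observation applies.\qed

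\begin{remark}
Adding to $\Sigma$ any matrix with entries in $[0,f^3]$ changes \eqref{eq:norm}, and the entries of $\tilde\Sigma$, by $O(f)$. Since $f/\kappa_\alpha\to0$, none of the estimates above is affected. Parts (i) and (ii) thus hold on an open set of matrices with strictly positive entries.
\end{remark}

\section{Existence of stationary and periodic solutions}\label{sec:exact}

We now prove part (iii). The idea is to open the feedback loop, drive the circuits with a periodic kernel, and close the loop again by a fixed point theorem.

Let $\gamma$ be a listed periodic orbit. It lies in the interior of $Q$, so $Y$ is $C^1$ near it. Let $\mathcal E$ be the closed ball of radius $2\delta$ in the space of continuous $1$-periodic functions from $\R$ to $\R^d$. For $b\in\mathcal E$, consider the problem
\begin{equation}\label{eq:ift}
\frac{dy}{d\vartheta}=p\,\big(Y(y+b)-y\big),\qquad y(\vartheta+1)=y(\vartheta),\qquad\langle y(0)-\gamma(0),\dot\gamma(0)\rangle=0 .
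\end{equation}
For $b=0$ it has the solution $(y,p)=(\gamma(p_0\,\cdot),p_0)$. The linearization in $(y,p)$ at this solution is invertible, by nondegeneracy. If $\delta$ is small, the implicit function theorem gives solutions $(y_b,p_b)$ that depend continuously on $b\in\mathcal E$ and satisfy
\[
|p_b-p_0|\le\min(\eps,p_0/2),\qquad|y_b-\gamma(p_0\,\cdot)|+2\delta\le\min(\eps,1/2).
\]
This is the condition on $\delta$ announced in section \ref{sec:network}.

Let $\mathcal P$ be the convex set of $d$-tuples $r$ of kernels on $\R^2$ with $r_i(\vartheta,\vartheta)=1$ and $r_i(\vartheta+1,\vartheta'+1)=r_i(\vartheta,\vartheta')$. Given $(b,r)\in\mathcal E\times\mathcal P$, put $\hat v=y_b+b$ and
\[
\hat C_i(t,s)=\sqrt{\hat v_i(\vartheta)\hat v_i(\vartheta')}\;r_i(\vartheta,\vartheta'),\qquad t=t_*+p_bT\vartheta,\quad s=t_*+p_bT\vartheta' .
\]
In the long-term problem, replace the outputs of the readouts $1,\dots,d$ by $\cS\hat C_i$, and keep $\hat C_0=C_0$. In a suitable ordering of the populations, the remaining coupling matrix is triangular with diagonal entries less than $1$. By proposition \ref{prop:unique}, the driven system has a unique solution, which is therefore $p_bT$-periodic. Let $C_i$ be its readouts and $\tilde v_i>0$ their variances, written in the variables $\vartheta,\vartheta'$. Define
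\[
\mathcal T(b,r)=(\tilde v-y_b,\ \tilde r),\qquad\tilde r_i(\vartheta,\vartheta')=\frac{C_i(\vartheta,\vartheta')}{\sqrt{\tilde v_i(\vartheta)\tilde v_i(\vartheta')}} .
\]
By uniqueness and compactness, $\mathcal T$ is continuous for locally uniform convergence. At a fixed point we have $C_i=\hat C_i$. The driven solution then solves the actual network, and it has the properties stated in (iii).

It remains to find a compact convex set that $\mathcal T$ maps into itself. Let $\mathcal B\subset\mathcal E\times\mathcal P$ be the closed convex hull of the constant pair $(0,1)$ and of all values of $\mathcal T$ that lie in $\mathcal E\times\mathcal P$. These values have $\tilde v_i\ge\frac12$. For fixed $\lambda$ they are uniformly bounded and uniformly Lipschitz, so $\mathcal B$ is compact.

By lemma \ref{lem:linear}(c) and \eqref{eq:modulus}, the increments of these values tend to zero uniformly as $\lambda\to\infty$, when $\vartheta$ changes by $o(1)$ and $\vartheta-\vartheta'$ changes by $o(\lambda^{-4})$. Here we use that the $y_b$ are uniformly Lipschitz and that $p_b$ is bounded above and below. Bounds on increments pass to the closed convex hull. The kernels $\hat C_i$ built from elements of $\mathcal B$ therefore form slow families, and proposition \ref{prop:execute} applies to them.

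In \eqref{eq:key} we now have $x=0$ and $\psi=1$. By \eqref{eq:ift}, the integral equals the $i$th coordinate of $y_b$. Hence $|\tilde v-y_b|\le2\delta$ for $\vartheta\ge0$, and so for all $\vartheta$ by periodicity. For large $\lambda$ this shows that $\mathcal T(\mathcal B)\subset\mathcal E\times\mathcal P$, and thus $\mathcal T(\mathcal B)\subset\mathcal B$. The Schauder--Tychonoff theorem provides a fixed point.

For an equilibrium, take $b$ constant, $r$ a function of $\vartheta-\vartheta'$, and $p_b=1$. Let $y_b$ be the solution of $Y(y+b)=y$ near $\gamma$, which exists because $DX(\gamma)$ is invertible. The driven solution is then stationary by uniqueness, and the rest of the argument is unchanged. This completes the proof of theorem \ref{th:main}.\qed

\section{Examples}\label{sec:examples}

In each example we apply theorem \ref{th:main} with $\eps$ small. The means vanish identically, so none of these regimes is visible to a neural mass model.

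\subsection{Arbitrarily many stationary solutions}

Take $d=1$ and $X(v)=\cos((2m-1)\pi(v-1))$. This field has $2m-1$ nondegenerate zeros, of which $m$ are attracting. By (iii), the network has at least $2m-1$ distinct stationary solutions. By (i), there are $m$ nonempty open sets of initial variances from which $v$ stays, for all $\theta\ge0$, near $m$ different values. The long-time variance is therefore not determined by the parameters of the network.

\subsection{Sustained oscillations}

Take $d=2$, $\zeta=4(v_1-\frac32)+4\mathrm{i}(v_2-\frac32)$ and $\dot\zeta=(1+\mathrm{i}-|\zeta|^2)\zeta$. This field points inward, and the unit circle is a nondegenerate cycle. By (iii), there is a long-term solution that is periodic in law and not stationary. An $\eps$-orbit that starts in the annulus $\frac12<|\zeta|<\frac32$ stays there and turns at angular speed close to $1$. By (i), there is a nonempty open set of initial variances from which the variances oscillate forever. These solutions converge to no stationary process.

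\subsection{Macroscopic chaos}

Take $d=3$, and let $X$ be a smooth inward field that contains, in a solid torus, a suspension of Smale's horseshoe. The return map $\mathcal H$ sends a disc into its interior. The disc contains a square with two disjoint vertical strips $B_0,B_1$. Each strip is mapped strictly between the top and bottom levels of the square, and its vertical sides are sent beyond opposite vertical sides of the square.

The successive crossing points $\zeta_n$ of an $\eps$-orbit that starts in the disc satisfy $\zeta_{n+1}=\mathcal H(\zeta_n)+O(\eps)$. By (i), they depend continuously on $q$. Suppose that, along an arc of initial conditions, $\zeta_n$ crosses the square from one vertical side to the other. For either choice of $b\in\{0,1\}$, there is a subarc along which $\zeta_n$ crosses $B_b$. This subarc contains a further one along which $\zeta_{n+1}$ crosses the square. An initial arc exists because $x$ maps $\cI$ linearly onto $Q$.

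Nested arcs now give, for every binary sequence $(b_n)$, an initial condition with $\zeta_n\in B_{b_n}$ for all $n$. In one fixed network, the three variances can therefore wind around the torus through two disjoint windows in any prescribed infinite order.

\section{Discussion}

The stationary ansatz reduces the mean-field equations to ordinary differential equations in the lag. Theorem \ref{th:below} justifies it for centered noisy networks up to the threshold of \cite{ass}. Theorem \ref{th:main} shows that no larger bound on $\rho(\Sigma)$ can justify it for all $P$ and all $f>0$. A proof of convergence above the threshold has to use further structure of the network.

The source of this richness is the memory emphasized in \cite{ftc}. The output variance of a population increases with its own variance, but the share of that output at each time scale depends on all the other time scales. Filtering turns this dependence into inhibition, although no population is inhibitory on average.

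The construction has clear limits. It gives no useful bound on $P$. The entries of $\Sigma$ span many orders of magnitude, and several populations are nearly critical. The noise is small but essential, since the sources amplify it. We control $d$ variances, and we do not prove that the solutions in (iii) are asymptotically stable as covariance functions. Nothing is claimed about infinite times at finite $N$.

\section{Conclusion and further work}

Synaptic variability alone can produce multistability, oscillations and chaos at the population level, in networks whose neural mass model is linear and stable. Three questions remain.

\paragraph{Few populations.} What is the smallest $P$ for which centered weights give several stationary solutions, or a periodic one? Our results say nothing about a single population above the threshold.

\paragraph{No noise.} A chaotic population could plausibly replace the noise that feeds the sources. To prove this one would need decorrelation estimates for its initial value problem that are uniform in time.

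\paragraph{Finite networks.} It would be useful to know for how long a network of $N$ neurons follows the prescribed dynamics.

\appendix

\section{Proof of lemma \ref{lem:bessel}}\label{app:bessel}

Put $\kappa'=2(1-\sqrt{1-\kappa})$, which lies in $[\kappa,\kappa+\kappa^2]$. Since $I_0(x)\sim e^x/\sqrt{2\pi x}$, we have
\begin{equation}\label{eq:asym}
\Gamma_\kappa(t,s)=\frac{1+o(1)}{(4\pi\sqrt{ts})^{1/2}}\exp\Big(-(\sqrt t-\sqrt s)^2-\kappa'\sqrt{ts}\Big)
\end{equation}
as $\kappa\to0$ and $ts\to\infty$.

(a) We have $\varpi_\kappa(u,\xi)=\kappa^{-1/2}\Gamma_\kappa(u/\kappa,\,u/\kappa-\xi/\sqrt\kappa)$. By \eqref{eq:asym} this tends to $\varpi(u,\xi)$ for $u>0$, and it vanishes for $u<0$. Both functions are probability densities, so Scheff\'e's lemma gives convergence in $L^1$.

(b) Take $\kappa=\lambda^{-8}$. On $\Omega_M$ we have $s/t\to1$, $(\sqrt t-\sqrt s)^2=O(\lambda^{-2})$ and $\kappa'|\sqrt{ts}-t|=O(\lambda^{-4})$, all uniformly. Hence $\Gamma_\kappa(t,s)=(1+o(1))(4\pi t)^{-1/2}e^{-\kappa't}$. This gives the bound on $\Gamma_*$, because $\kappa't_*=\lambda^2+o(1)$. With $\theta=(t-t_*)/T\ge-M$, it also gives
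\[
\Gamma_\kappa(t,s)/\Gamma_*=(1+o(1))\,(1+\theta/\lambda^2)^{-1/2}e^{-\kappa'T\theta}.
\]
Since $1\le\kappa'T\le1+\kappa$, the right-hand side is $e^{-\theta}+o(1)$, uniformly for $\theta\ge-M$.\qed

\section{Proof of lemma \ref{lem:linear}}\label{app:linear}

Consider a filter, a source or an integrator. Drop the index $\alpha$ and put $c=C/a$. Since $|S(x)|\le|x|$, we have $\|O\|\le\|c\|$. Then \eqref{eq:norm} gives
\[
\|c\|\le\frac{\|C^0\|}{a\kappa}+\|R\| .
\]
The ratio $\|C^0\|/a$ is at most $f$ for a filter, $2$ for a source and $2/\Gamma_*$ for an integrator. Also $\kappa\ge\lambda^{-9}$. Hence $\|c\|\le e^{3\lambda^2}$ for large $\lambda$.

Assumption \ref{as:S} gives $|S(x)-x|\le Kx^2$, so $\|\cS C-C\|\le K'\|C\|^{3/2}$ for a constant $K'$. Since $a\le f=e^{-\lambda^3}$ for large $\lambda$,
\[
\|O-c\|\le K'\sqrt a\,\|c\|^{3/2}=o(\kappa).
\]
The inverse of $1-(1-\kappa)\cK$ has norm at most $1/\kappa$. Equation \eqref{eq:norm} therefore yields, in the supremum norm,
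\begin{equation}\label{eq:lin}
O=\sum_{n\ge0}(1-\kappa)^n\cK^n[C^0/a]+\cG_\kappa R+o(1).
\end{equation}

(a) For a filter, the sum in \eqref{eq:lin} is bounded by $f/\kappa=o(1)$.

(b) For a source, $R=0$. Let $E(t,s)=\sqrt\kappa\,e^{-|t-s|}$ on $\R^2$. On functions of $t-s$, the operator $\cK$ is the Fourier multiplier $(1+\omega^2)^{-1}$. It follows that
\[
\sum_{n\ge0}(1-\kappa)^n\cK^nE=e^{-\sqrt\kappa|t-s|},
\]
since both sides have the Fourier transform $2\sqrt\kappa/(\kappa+\omega^2)$. In the long-term problem $C^0/a=E$, which proves (b) in that case.

In the initial value problem $0\le C^0/a\le2E$, which gives $\|O\|\le2+o(1)$. Moreover
\[
|C^0/a-E|\le e^{-\kappa t/2}+e^{-\kappa s/2}\quad\text{on }\R^2,
\]
and $\cK$ multiplies the right-hand side by $(1-\kappa/2)^{-1}$. The sum in \eqref{eq:lin} thus differs from $e^{-\sqrt\kappa|t-s|}$ by at most $\frac2\kappa(e^{-\kappa t/2}+e^{-\kappa s/2})$. On $\Omega_M$ we have $t,s\ge t_*/2$ for large $\lambda$, so this is at most $4\lambda^9e^{-\lambda/4}$.

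(c) For integrator $i$ we have $C^0/a=x_ie^{-t-s}/\Gamma_*+O(f)$. By \eqref{eq:lin}, $O=x_i\Gamma_\kappa/\Gamma_*+\cG_\kappa R^i+o(1)$ with $\kappa=1/T$. The readout satisfies $C_i=\cK O+O(f^2)$. We use the identities
\[
(1-\kappa)\cK\Gamma_\kappa=\Gamma_\kappa-e^{-t-s},\qquad(1-\kappa)\cK\cG_\kappa=\cG_\kappa-\kappa\cK .
\]
On $\Omega_M$, the term $e^{-t-s}/\Gamma_*$ tends to $0$ uniformly, and lemma \ref{lem:bessel}(b) gives the result. In the long-term problem $x_i=0$, and all the remaining errors are uniform on $\R^2$.\qed

\begin{thebibliography}{99}

\bibitem{ass} J. Aljadeff, M. Stern and T. Sharpee. Transition to chaos in random networks with cell-type-specific connectivity. \emph{Phys. Rev. Lett.} 114, 088101, 2015.

\bibitem{bag} G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. \emph{Probab. Theory Related Fields} 102, 455--509, 1995.

\bibitem{ct} T. Cabana and J. Touboul. Large deviations, dynamics and phase transitions in large stochastic and disordered neural networks. \emph{J. Stat. Phys.} 153, 211--269, 2013.

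\bibitem{car} F. Chance, L. Abbott and A. Reyes. Gain modulation from background synaptic input. \emph{Neuron} 35, 773--782, 2002.

\bibitem{fst} O. Faugeras, \'E. Soret and E. Tanr\'e. Asymptotic behavior of a network of neurons with random linear interactions. arXiv:2006.03083, 2020.

\bibitem{ftc} O. Faugeras, J. Touboul and B. Cessac. A constructive mean-field analysis of multi-population neural networks with random synaptic weights and stochastic inputs. \emph{Front. Comput. Neurosci.} 3, 1, 2009. arXiv:0808.1113.

\bibitem{fn} K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. \emph{Neural Networks} 6, 801--806, 1993.

\bibitem{ht} G. Hermann and J. Touboul. Heterogeneous connections induce oscillations in large-scale networks. \emph{Phys. Rev. Lett.} 109, 018702, 2012.

\bibitem{ks} J. Kadmon and H. Sompolinsky. Transition to chaos in random neuronal networks. \emph{Phys. Rev. X} 5, 041030, 2015.

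\bibitem{kusmierz} \L. Ku\'smierz, U. Pereira-Obilinovic, Z. Lu, D. Mastrovito and S. Mihalas. Hierarchy of chaotic dynamics in random modular networks. arXiv:2410.06361, 2024.

\bibitem{mss} L. Molgedey, J. Schuchhardt and H. G. Schuster. Suppressing chaos in neural networks by noise. \emph{Phys. Rev. Lett.} 69, 3717--3719, 1992.

\bibitem{ms} O. Moynot and M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. \emph{Probab. Theory Related Fields} 123, 41--75, 2002.

\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{Advances in Neural Information Processing Systems} 29, 2016.

\bibitem{smale} S. Smale. On the differential equations of species in competition. \emph{J. Math. Biol.} 3, 5--7, 1976.

\bibitem{s81} H. Sompolinsky. Time-dependent order parameters in spin-glasses. \emph{Phys. Rev. Lett.} 47, 935--938, 1981.

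\bibitem{scs} H. Sompolinsky, A. Crisanti and H. J. Sommers. Chaos in random neural networks. \emph{Phys. Rev. Lett.} 61, 259--262, 1988.

\bibitem{touboul} J. Touboul. Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893, 2026.

\bibitem{vakulenko} S. A. Vakulenko. Dissipative systems generating any structurally stable chaos. \emph{Adv. Differential Equations} 5, 1139--1178, 2000.

\end{thebibliography}

\end{document}
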